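\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{definition}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\renewcommand{\Pr}{\mathrm{Pr}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\calP}{{\mathcal P}}
\newcommand{\calA}{{\mathcal A}}
\newcommand{\calB}{{\mathcal B}}
\newcommand{\calC}{{\mathcal C}}
\newcommand{\calF}{{\mathcal F}}

\title[A dual proof of the decomposition theorem]{A dual proof of the decomposition theorem for the Kantorovich problem on simplexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

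\begin{abstract}
Let $\mu$ and $\nu$ be invariant probability measures on Polish spaces. Zaev proved that the optimal cost of invariant transportation between them is the value of a second transport problem, posed between their ergodic decompositions. His theorem covers general ergodic decomposable simplexes and linear restrictions. We give a short proof in the same generality. The optimal cost is the supremum of a sequence of affine functions of the marginals, and the theorem says that this supremum can be moved under an integral sign. The exchange needs only finite partitions and monotone convergence, and no measurable selection.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper concerns mass transportation with linear constraints on the plans \cite{ZaevLin}. The basic constraint of this kind is invariance, which arises in ergodic theory and in the transportation of random processes, see \cite{GuoMcGoff}, \cite{KolZaev}, \cite{LopesMengue}. Our purpose is to simplify the proof of Zaev's decomposition theorem \cite[Theorem 5.5]{Zaev}, which reduces such a problem to the case of ergodic marginals.

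Consider first the model case. Let $T_X$, $T_Y$ be homeomorphisms of Polish spaces $X$, $Y$, and let $c\colon X\times Y\to\R$ be lower semicontinuous (l.s.c.) and bounded below. For invariant probability measures $\mu$, $\nu$, let $K(\mu,\nu)$ be the infimum of $\int c\,d\pi$ over their $T_X\times T_Y$-invariant couplings $\pi$.

\begin{theorem}[Zaev]\label{model}
If $\mu=\int\alpha\,d\hat\mu(\alpha)$ and $\nu=\int\beta\,d\hat\nu(\beta)$ are the ergodic decompositions of $\mu$ and $\nu$, then
$$
K(\mu,\nu)=\min\left\{\int K(\alpha,\beta)\,d\rho(\alpha,\beta)\colon\ \rho\text{ is a coupling of }\hat\mu\text{ and }\hat\nu\right\}.
$$
\end{theorem}

For Ornstein's distance $\bar d$, a formula in terms of ergodic components goes back to Shields, Neuhoff, Davisson and Ledrappier \cite{SNDL}. For the general theorem, the only earlier proof known to us is that of \cite{Zaev}. It works with measurable families of plans and has three steps. One shows that almost every ergodic component of an admissible plan satisfies all the constraints and has the expected marginals. One selects optimal plans measurably, using theorems of Rieder \cite{Rieder} and Himmelberg \cite{Himmelberg}. Finally, one substitutes the selected plans for the components and checks that the new mixture is admissible.

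Our proof of the formula has none of these steps. The function $K$ is convex and l.s.c., so it is the supremum of a sequence of continuous affine functions $\ell_n$. For every coupling $\rho$ of $\hat\mu$ and $\hat\nu$ we therefore have
$$
K(\mu,\nu)=\sup_n\int\ell_n\,d\rho\ \le\ \int\sup_n\ell_n\,d\rho=\int K\,d\rho .
$$
For the reverse inequality we cut an optimal plan into $N$ invariant pieces, according to which of $\ell_1,\dots,\ell_N$ is the largest. Each normalized piece is again admissible, so the corresponding $\ell_n$ bounds its cost from below. We add these bounds and let $N\to\infty$.

The ingredients are known; the contribution here is their use for this theorem. Viewing the optimal cost as a convex l.s.c.\ function of the marginals is a standard route to Kantorovich duality, see Bouchitt\'e \cite[Section 4]{Bouchitte}, Savar\'e and Sodini \cite{SavareSodini}, and Borsoni \cite{Borsoni}. The displayed inequality is the usual proof of Jensen's inequality, used in a transport setting by Lavenant \cite{Lavenant}, among others. Passing to a supremum by means of finite partitions is a familiar device in the calculus of variations, cf.\ \cite[Lemma 2.35]{AFP}. Explicit duality theorems for constrained problems are proved in \cite{LopesMengue} and \cite{ZaevLin}, but we do not need them.

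Section 2 recalls the definition of a simplex and three textbook facts. In Section 3 we state the hypotheses and check that admissible plans can be conditioned. Section 4 constructs the functions $\ell_n$. The main theorem is proved in Section 5. Since its formulation in \cite{Zaev} also mentions a kernel of optimal plans, we add a short construction of such a kernel after the proof. Section 6 treats Wasserstein-like distances. From \cite{Zaev} we take only definitions.

\section{Preliminaries: simplexes and convex functions}

For a Polish space $Z$, let $\calP(Z)$ be the set of Borel probability measures on $Z$. We give it the topology of weak convergence, which is separable and metrizable. We write $m(f)=\int f\,dm$. A \textbf{mixture} is an integral $\int m_t\,d\lambda(t)$ of a measurable family of probability measures against a probability measure $\lambda$. The \textbf{boundary} $\partial_e(M)$ of $M\subseteq\calP(Z)$ consists of the elements of $M$ that are mixtures of elements of $M$ only in the trivial way.

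The following notion comes from \cite{Dynkin} and \cite{Kerstan}. We use it with the conventions of \cite[Sections 2 and 5]{Zaev}.

\begin{definition}\label{simplex}
A set $M\subseteq\calP(Z)$ is an \textbf{ergodic decomposable simplex}, with Markov kernel $z\mapsto Q^z\in\calP(Z)$ and $H$-sufficient $\sigma$-algebra $\calF^0$ of Borel sets, if
\begin{enumerate}
\item $M=\{m\in\calP(Z)\colon \int Q^z\,dm(z)=m\}$;
\item each $Q^z$ is concentrated on $\{w\colon Q^w=Q^z\}$;
\item for bounded Borel $f$, the function $z\mapsto Q^z(f)$ is $\calF^0$-measurable and is a version of $\mathbb E_m(f|\calF^0)$ for every $m\in M$.
\end{enumerate}
\end{definition}

By (1) and Fubini's theorem, $M$ is closed under mixtures. Also, $Q^z\in\partial_e(M)$ for every $z$. Indeed, $Q^z\in M$ by (1) and (2). If $Q^z$ is a mixture of elements of $M$, then almost all of them are concentrated on $\{w\colon Q^w=Q^z\}$, and so equal $Q^z$ by (1).

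We use the following classical results.
\begin{itemize}
\item \textbf{Prokhorov's theorem.} A subset of $\calP(Z)$ is relatively compact if and only if it is tight.
\item \textbf{Lindel\"of's theorem.} In a separable metrizable space, every family of open sets has a countable subfamily with the same union.
\item \textbf{The Hahn--Banach theorem}, in the form \cite[Ch.~I, Proposition 3.1]{EkelandTemam}. A convex l.s.c.\ function from a Hausdorff locally convex space to $[0,+\infty]$ is the pointwise supremum of its continuous affine minorants.
\end{itemize}

\section{Linear restrictions and conditioning of transport plans}

Fix Polish spaces $X$, $Y$ and ergodic decomposable simplexes $M^X\subseteq\calP(X)$, $M^Y\subseteq\calP(Y)$. Denote their kernels by $x\mapsto\xi(x)$, $y\mapsto\eta(y)$, and their $H$-sufficient $\sigma$-algebras by $\calA^0$, $\calB^0$. For $\pi\in\calP(X\times Y)$, let $\Pr(\pi)\in\calP(X)\times\calP(Y)$ be the pair of its marginals. The map $\Pr$ is continuous and affine.

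A \textbf{linear restriction} is a triple $R=(\Omega,M^X,M^Y)$, where $\Omega$ is a set of Borel functions on $X\times Y$. Its \textbf{admissible plans} form the convex set
$$
\Pi_R:=\{\pi\in\calP(X\times Y)\colon\ \Pr(\pi)\in M^X\times M^Y,\ \ \pi(\omega)=0\ \ \forall\omega\in\Omega\}.
$$
We write $\Pi_R(\mu,\nu)$ for the set of admissible plans with marginals $\mu$, $\nu$. The next definition collects the hypotheses of Zaev's theorem \cite[Section 3]{Zaev}.

\begin{definition}\label{hypotheses}
Let $M\subseteq\calP(X\times Y)$ be an ergodic decomposable simplex with kernel $Q_M$ and $H$-sufficient $\sigma$-algebra $\calC^0$ (denoted by $(\calA\otimes\calB)^0$ in \cite{Zaev}). The restriction $R$ is
\begin{itemize}
\item \textbf{weakly regular} if $M^X$ and $M^Y$ are closed, $\pi\mapsto\pi(\omega)$ is continuous on $\Pr^{-1}(M^X\times M^Y)$ for each $\omega\in\Omega$, and $\Pi_R(\mu,\nu)\neq\emptyset$ for all $\mu\in M^X$, $\nu\in M^Y$;
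\item \textbf{ergodic decomposable}, with associated simplex $M$, if $\Pi_R\subseteq M$, $\calA^0\otimes\calB^0\subseteq\calC^0$, and $\Pr$ maps $\partial_e(M)$ into $\partial_e(M^X)\times\partial_e(M^Y)$;
\item \textbf{coherent} for $M$ if $\int_S\omega\,d\pi=0$ for all $\pi\in\Pi_R$, $\omega\in\Omega$, $S\in\calC^0$.
\end{itemize}
\end{definition}

From now on $R$ has these three properties. The first implies that $\Pi_R$ is closed. The other two give the following lemma.

\begin{lemma}\label{conditioning}
If $\pi\in\Pi_R$, $S\in\calC^0$ and $\pi(S)>0$, then $\pi_S:=\pi(\,\cdot\,\cap S)/\pi(S)$ belongs to $\Pi_R$.
\end{lemma}

\begin{proof}
Coherency says that $\pi_S(\omega)=0$ for $\omega\in\Omega$. Since $\pi\in M$, Definition \ref{simplex}(3) gives $\pi_S=\int Q_M^z\,d\pi_S(z)$. Each $Q_M^z$ lies in $\partial_e(M)$, so its marginals lie in $M^X$ and $M^Y$. These simplexes are closed under mixtures, hence they contain the marginals of $\pi_S$.
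\end{proof}

\begin{example}[Invariant plans]\label{invariant}
In the setting of Theorem \ref{model}, let $M^X$, $M^Y$, $M$ be the sets of measures invariant under $T_X$, $T_Y$ and $T:=T_X\times T_Y$. By the classical ergodic decomposition theorem \cite{Dynkin}, they satisfy Definition \ref{simplex} with the $\sigma$-algebras of invariant Borel sets. Put $\Omega=\{h-h\circ T\colon h\in C_b(X\times Y)\}$, so that $\Pi_R=M$. Definition \ref{hypotheses} is satisfied, because invariance is preserved by weak limits, products and restriction to invariant sets, and the marginals of an ergodic measure are ergodic.
\end{example}

\section{Countable dual representation of the optimal cost}

As in \cite{Zaev}, let $c\colon X\times Y\to\R$ be a Borel function such that $\pi\mapsto\pi(c)$ is an l.s.c.\ map from $\calP(X\times Y)$ to $\R\cup\{+\infty\}$. Then $c$ is bounded below: if $c(z_j)\le-2^j$ for all $j\geq1$, the measure $\sum_j2^{-j}\delta_{z_j}$ would have cost $-\infty$. Adding a constant, we assume that $c\ge0$. Define the \textbf{optimal cost}
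$$
K(\alpha,\beta):=\inf\{\pi(c)\colon\pi\in\Pi_R(\alpha,\beta)\},\qquad(\alpha,\beta)\in P:=\calP(X)\times\calP(Y),
$$
with $\inf\emptyset=+\infty$.

\begin{lemma}\label{lsc}
Let $F\subseteq\calP(X\times Y)$ be closed and let $G\colon\calP(X\times Y)\to[0,+\infty]$ be l.s.c. Then the sets $F\cap\Pr^{-1}(\theta)$, $\theta\in P$, are compact, and the function
$$
G_F(\theta):=\inf\{G(\pi)\colon\pi\in F,\ \Pr(\pi)=\theta\}
$$
is l.s.c.\ on $P$. In particular, $K$ is l.s.c., and optimal plans exist for all marginals in $M^X\times M^Y$.
\end{lemma}

\begin{proof}
Suppose that $\pi_j\in F$ and $\Pr(\pi_j)\to\theta$. Both sequences of marginals are tight. Taking products of compact sets, we see that $(\pi_j)$ is tight. Hence a subsequence converges to some $\pi\in F$ with $\Pr(\pi)=\theta$. This proves compactness. If $\theta_j\to\theta$ and $G_F(\theta_j)\le a<\infty$, apply the same argument to $\pi_j\in F$ with $\Pr(\pi_j)=\theta_j$ and $G(\pi_j)\le a+1/j$. It gives $G_F(\theta)\le G(\pi)\le a$.
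\end{proof}

\begin{proposition}\label{dual}
There exist $f_n\in C_b(X)$ and $g_n\in C_b(Y)$, $n\ge1$, such that
\begin{equation}\label{sup}
K(\alpha,\beta)=\sup_n\big(\alpha(f_n)+\beta(g_n)\big)\qquad\forall(\alpha,\beta)\in P.
\end{equation}
\end{proposition}

\begin{proof}
The function $K$ is convex, since $\Pi_R$ is convex and both the cost and the marginals of a plan depend affinely on it. Give the space of pairs of finite signed Borel measures on $X$ and $Y$ the weak topology generated by the functionals
$$
\ell(\alpha,\beta)=\alpha(f)+\beta(g),\qquad f\in C_b(X),\ g\in C_b(Y).
$$
These are then all its continuous linear functionals, and $P$ is a closed convex subset. Extended by $+\infty$ outside $P$, the function $K$ remains convex and l.s.c. By the Hahn--Banach theorem, $K$ is on $P$ the supremum of a family of functionals $\ell$; additive constants are absorbed in $f$.

For $\ell$ in this family, the open sets $\{(\theta,t)\in P\times\R\colon t<\ell(\theta)\}$ have union $\{(\theta,t)\colon t<K(\theta)\}$. By Lindel\"of's theorem, countably many of them have the same union. This is \eqref{sup}.
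\end{proof}

\section{Decomposition of the optimal cost}

For $\mu\in M^X$ and $\nu\in M^Y$, let $\tilde\mu$ and $\tilde\nu$ be their restrictions to $\calA^0$ and $\calB^0$.

\begin{definition}
The set $\tilde\Pi(\tilde\mu,\tilde\nu)$ consists of the probability measures on $(X\times Y,\calC^0)$ whose marginals on $\calA^0$ and $\calB^0$ are $\tilde\mu$ and $\tilde\nu$. An \textbf{optimal kernel} is a $\calC^0$-measurable Markov kernel $Q_{opt}$ such that, for all $(x,y)$, the measure $Q_{opt}^{(x,y)}$ is a plan of least cost in $\Pi_R(\xi(x),\eta(y))$. We write $Q_{opt}(c)$ for the function $(x,y)\mapsto Q_{opt}^{(x,y)}(c)$.
\end{definition}

\begin{theorem}[Main theorem, {\cite[Theorem 5.5]{Zaev}}]\label{main}
Let $R=(\Omega,M^X,M^Y)$ be weakly regular, ergodic decomposable and coherent, and let $c$ be as in Section 4. Then the function
$$
k(x,y):=K(\xi(x),\eta(y))=\inf\left\{\int c\,d\pi\colon\pi\in\Pi_R(\xi(x),\eta(y))\right\}
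$$
is $\calA^0\otimes\calB^0$-measurable, and for all $\mu\in M^X$, $\nu\in M^Y$
\begin{equation}\label{formula}
\inf\left\{\int c\,d\pi\colon\pi\in\Pi_R(\mu,\nu)\right\}
=\inf\left\{\int k\,d\tilde\pi\colon\tilde\pi\in\tilde\Pi(\tilde\mu,\tilde\nu)\right\}.
\end{equation}
Both infima are attained. The same equality holds with $Q_{opt}(c)$ in place of $k$, for every optimal kernel $Q_{opt}$.
\end{theorem}

\begin{proof}
Take $f_n$, $g_n$ from Proposition \ref{dual} and put
$$
u_n(x,y):=\int f_n\,d\xi(x)+\int g_n\,d\eta(y).
$$
These functions are bounded and $\calA^0\otimes\calB^0$-measurable. By \eqref{sup} we have $k=\sup_nu_n$, so $k$ is measurable too.

Let $\gamma$ be a probability measure, defined at least on $\calA^0\otimes\calB^0$, whose marginals agree on $\calA^0$ and $\calB^0$ with some $\alpha\in M^X$ and $\beta\in M^Y$. By Definition \ref{simplex}(1), $\gamma(u_n)=\alpha(f_n)+\beta(g_n)$. Hence
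\begin{equation}\label{key}
K(\alpha,\beta)=\sup_n\gamma(u_n).
\end{equation}
Taking $\gamma=\tilde\pi$, we get $K(\mu,\nu)\le\tilde\pi(k)$ for every $\tilde\pi\in\tilde\Pi(\tilde\mu,\tilde\nu)$.

Conversely, let $\pi\in\Pi_R(\mu,\nu)$ be optimal. If $S\in\calC^0$ and $\pi(S)>0$, then $\pi_S$ is admissible by Lemma \ref{conditioning}. Taking $\gamma=\pi_S$ in \eqref{key}, we get
$$
\pi_S(u_n)\le K(\Pr(\pi_S))\le\pi_S(c).
$$
Thus $\int_Su_n\,d\pi\le\int_Sc\,d\pi$ for all $S\in\calC^0$ and all $n$. Fix $N$, and let $S_n$ be the set where $n$ is the first index realizing $\max(u_1,\dots,u_N)$. The sets $S_1,\dots,S_N\in\calC^0$ partition $X\times Y$, so
$$
\int\max_{n\le N}u_n\,d\pi=\sum_{n=1}^N\int_{S_n}u_n\,d\pi\le\sum_{n=1}^N\int_{S_n}c\,d\pi=K(\mu,\nu).
$$
Since $u_1$ is bounded, monotone convergence gives $\pi(k)\le K(\mu,\nu)$. The restriction of $\pi$ to $\calC^0$ belongs to $\tilde\Pi(\tilde\mu,\tilde\nu)$. This proves \eqref{formula} and the attainment. Finally, $Q_{opt}(c)=k$ by definition.
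\end{proof}

The proof did not need an optimal kernel to exist. For completeness we show that one does, by the classical device of breaking ties lexicographically. We use the standard fact that, for Polish $Z$, the Borel $\sigma$-algebra of $\calP(Z)$ is generated by the maps $m\mapsto m(A)$ with $A$ Borel \cite[Theorem 17.24]{Kechris}. In other words, Markov kernels are the measurable maps into $\calP(Z)$.

\begin{proposition}\label{kernel}
An optimal kernel exists.
\end{proposition}

\begin{proof}
Let $(U_n)_{n\ge1}$ be a base of open sets of $\calP(X\times Y)$. The function $\Phi:=\sum_n3^{-n}\mathbf 1_{U_n}$ is l.s.c. Its $n$-th ternary digit is $\mathbf 1_{U_n}$, so it is injective. For $\theta\in M^X\times M^Y$, the optimal plans in $\Pi_R(\theta)$ form a nonempty compact set. Let $s(\theta)$ be the unique minimizer of $\Phi$ on this set.

Put $G(\pi):=1-e^{-\pi(c)}\in[0,1]$ and $F(t):=\Pi_R\cap\{\Phi\le t\}$. We have $\Phi(s(\theta))\le t$ exactly when $F(t)$ contains an optimal plan for $\theta$, that is, when $G_{F(t)}(\theta)=G_{\Pi_R}(\theta)$. By Lemma \ref{lsc} this is a Borel condition on $\theta$. Hence $\Phi\circ s$ is Borel, and so are its digits $\mathbf 1_{U_n}\circ s$. Therefore $s$ is Borel, and we can take $Q_{opt}^{(x,y)}:=s(\xi(x),\eta(y))$.
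\end{proof}

\section{Application to Wasserstein-like distances}

For $\mu\in M^X$ and $\nu\in M^Y$, the image measures $\hat\mu:=\xi_\#\mu$ and $\hat\nu:=\eta_\#\nu$ are the measures on the boundaries that represent $\mu$ and $\nu$. Let $\Pi(\hat\mu,\hat\nu)$ be the set of all their couplings.

\begin{corollary}\label{boundary}
Under the hypotheses of Theorem \ref{main},
$$
K(\mu,\nu)=\min\left\{\int K\,d\rho\colon\rho\in\Pi(\hat\mu,\hat\nu)\right\}.
$$
\end{corollary}

\begin{proof}
For every $\rho\in\Pi(\hat\mu,\hat\nu)$, formula \eqref{sup} gives
$$
K(\mu,\nu)=\sup_n\int\big(\alpha(f_n)+\beta(g_n)\big)\,d\rho(\alpha,\beta)\le\int K\,d\rho.
$$
Equality holds for the image of a minimizer $\tilde\pi$ in \eqref{formula} under the map $(x,y)\mapsto(\xi(x),\eta(y))$.
\end{proof}

Together with Example \ref{invariant}, this proves Theorem \ref{model}. Now let $X=Y$ be a Polish metric space with metric $d$, and let $M^X=M^Y=\Dom$. Take $c=d^p$ with $1\le p<\infty$, and put $W_p^R:=K^{1/p}$. The corollary becomes
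\begin{equation}\label{wasserstein}
W_p^R(\mu,\nu)=\min_{\rho\in\Pi(\hat\mu,\hat\nu)}\left(\int W_p^R(\alpha,\beta)^p\,d\rho(\alpha,\beta)\right)^{1/p}.
\end{equation}

This is the identity of \cite[Theorem 6.1]{Zaev}. It is stated there with weak regularity replaced by the stronger assumption that $R$ is \emph{geometric}: $\Dom$ is closed, $\Omega\subseteq C_b(X\times X)$, diagonal and product plans with marginals in $\Dom$ are admissible, and a plan with such marginals annihilates a given $\omega\in\Omega$ only if its transpose does. That theorem also asserts that $W_p^R$ is a distance. We do not claim this, because the triangle inequality can fail under these assumptions. Neither Theorem \ref{main} nor \eqref{wasserstein} depends on it.

\begin{example}
Let $X=\{1,2,3\}\times\{0,1\}$ and $d((i,a),(j,b))=|i-j|+|a-b|$. Let $\mu_i$ be the uniform measure on $X_i=\{i\}\times\{0,1\}$, and let $\Dom$ be the convex hull of the $\mu_i$. Partition $X\times X$ into cells: the blocks $X_1\times X_3$ and $X_3\times X_1$ are cells, and every other block $X_i\times X_j$ splits into the two cells $\{a=b\}$ and $\{a\ne b\}$.

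Let $\Omega$ consist of the symmetric and the antisymmetric functions with zero sum on every cell. Then $\Pi_R$ is the simplex $M$ of measures that are uniform within each cell, and $\calC^0$ is generated by the cells. The uniform measure on a cell in $X_i\times X_j$ has marginals $\mu_i$, $\mu_j$. The definitions show directly that $R$ is geometric, ergodic decomposable and coherent. However,
$$
W_1^R(\mu_1,\mu_2)=W_1^R(\mu_2,\mu_3)=1,\qquad W_1^R(\mu_1,\mu_3)=5/2 .
$$
\end{example}

\end{document}
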